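# A temperature threshold for finding local minima of rough Gaussian objectives by gradient descent with vanishing smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrieu, Chopin, Fincato and Gerber (2025) show that mollification and model-based search drive a smoothed gradient to zero along a subsequence, and interpret limits of the iterates as candidate local minimisers. We show that the word "candidate" cannot be removed. Our objective is a noiseless periodic Gaussian field with Hurst index $H\in(0,1)$, in any dimension; the Brownian bridge is an example. Almost surely, for all power-law schedules in a range containing theirs and for almost every starting point, no accumulation point of either exact algorithm is a local minimiser. We then find how much cooling repairs model-based search. Let the smoothing variance be of order $n^{-\kappa}$ and the inverse temperature of order $n^{\tau}$, with $0\le\tau<\kappa$, and hold the parameters fixed over stages of random length. With step sizes in the same range and a random start, the iterates almost surely converge to a strict local minimiser if $\tau>\kappa H/2$, and almost surely accumulate at no local minimiser if $\tau\le\kappa H/2$.

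## 1 Introduction

When a function $l:\mathbb R^d\to\mathbb R$ is too irregular for gradient descent, one can descend a smooth approximation that is sharpened as the iterations proceed. Write $P_\gamma f(\theta)=\mathbb E f(\theta+\gamma^{1/2}Z)$, where $Z\sim\mathcal N(0,I_d)$. For an inverse temperature $\lambda>0$ set
$$
L_{\gamma,\lambda}=-\lambda^{-1}\log P_\gamma e^{-\lambda l},\qquad\text{and let}\qquad L_{\gamma,0}=P_\gamma l .
$$
We study the recursion
$$
\theta_{n+1}=\theta_n-\beta_n\nabla L_{\gamma_n,\lambda_n}(\theta_n),\qquad n\ge1. \tag{1}
$$
Andrieu, Chopin, Fincato and Gerber (2025), henceforth ACFG, analyse mollification ($\lambda_n\equiv0$) and model-based search ($\lambda_n\equiv1$). Under a Hölder-type condition and a trade-off between $\beta_n$ and $\gamma_n$, they obtain in particular
$$
\liminf_{n\to\infty}|\nabla L_{\gamma_n,\lambda_n}(\theta_n)|=0. \tag{2}
$$
They also note that every local minimiser is a limit of points at which the smoothed gradients tend to zero. A limit of (1) is therefore read as a candidate local minimiser.

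For smooth objectives with non-degenerate critical points, a random start closes the gap between stationarity and local minimality. One might hope for the same improvement on typical irregular objectives. Theorem 1 shows that the opposite holds for the standard Gaussian models of a rough function: (2) holds, yet almost every trajectory misses every local minimiser. Theorem 2 shows, for staged schedules, that the failure persists up to $\lambda_n\asymp\gamma_n^{-H/2}$ and disappears just beyond that power.

The reason for the failure is geometric. At infinitely many scales, each local minimiser of the field lies in a narrow pit on top of a hill. When the smoothing resolves the hill but not the pit, almost all trajectories leave the hill, and they cannot climb back later.

Section 2 states the results and relates them to earlier work. Section 3 specialises them to the Brownian bridge, and Section 4 lists what remains open. The proofs are in Section 5 and Appendix A.

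## 2 Main results and discussion

### 2.1 Constant or slowly decreasing temperature

We identify $\mathbb Z^d$-periodic functions with functions on $\mathbb T=\mathbb R^d/\mathbb Z^d$, and take accumulation points in $\mathbb T$. The notation $u_n\asymp v_n$ means that $u_n/v_n$ stays between two positive constants.

**P1.** For some $d\ge1$ and $H\in(0,1)$, the objective is the continuous version of
$$
l(x)=\sum_{j\in\mathbb Z^d}a_j\{\xi_j\cos(2\pi j\cdot x)+\xi'_j\sin(2\pi j\cdot x)\},\qquad a_j=a_{-j}\asymp(1+|j|)^{-H-d/2},
$$
where the $\xi_j,\xi_j'$ are independent standard normal variables.

This class contains the periodic Matérn fields of smoothness $H$. We have $\mathbb E|l(x)-l(y)|^2\le C|x-y|^{2H}$, so $l$ is almost surely $\alpha$-Hölder for every $\alpha<H$. It therefore satisfies Assumptions A1–A3 of ACFG for each such $\alpha$, as well as the hypotheses of their Proposition 3.

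**P2.** The sequence $(\gamma_n)$ is non-increasing, $(\lambda_n)$ is non-negative and non-decreasing, and
$$
\beta_n\asymp n^{-\iota},\qquad\gamma_n\asymp n^{-\kappa},\qquad 0<\kappa(1-H/2)<\iota\le1 .
$$

Every schedule admitted by Theorem 1 or 2 of ACFG with some $\alpha<H$ satisfies P2.

**Theorem 1.** *Under P1, almost every $l$ has the following property. For every schedule satisfying P2 with $\lambda_n=O(n^\tau)$ for some $0\le\tau<\kappa H/2$:*

1. *(2) holds for every $\theta_1$;*
2. *for Lebesgue-almost every $\theta_1$, no accumulation point of $(\theta_n)$ is a local minimiser of $l$.*

**Remark 1.** The exceptional set of objectives does not depend on the schedule. Within the stated class, it does not help to tune the schedule with full knowledge of $l$. The class includes the moment-matching algorithm of Andrieu et al. (2024), for which $\lambda_n=1$ and $\beta_n=\gamma_n=n^{-\kappa}$ with $\kappa\in(0,1)$.

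### 2.2 The sharp rate of cooling

The exponent $\kappa H/2$ in Theorem 1 cannot be increased. We show this with schedules that change in stages.

**P3.** Let $N_0=1$, and for $i\ge1$ let $N_i$ be uniform on $\{2^i,\dots,2^{i+1}-1\}$. The point $\theta_1$ has a density, and $l,\theta_1,N_1,N_2,\dots$ are independent. In stage $i$, that is for $N_{i-1}\le n<N_i$,
$$
\beta_n=c_\beta2^{-\iota i},\qquad\gamma_n=c_\gamma2^{-\kappa i},\qquad\lambda_n=c_\lambda2^{\tau i},
$$
where $c_\beta,c_\gamma,c_\lambda>0$, $\ \kappa(1-H/2)<\iota\le1$ and $0\le\tau<\kappa$.

Every realisation of this schedule satisfies P2. The condition $\tau<\kappa$ makes $\lambda_n\gamma_n$ vanish, so that the search remains local.

**Theorem 2.** *Assume P1 and P3.*

1. *If $\tau\le\kappa H/2$, then almost surely no accumulation point of $(\theta_n)$ is a local minimiser of $l$.*
2. *If $\tau>\kappa H/2$, then almost surely $(\theta_n)$ converges to a strict local minimiser of $l$.*

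**Remark 2.** In their experiment, ACFG rescale the objective to hold the effective sample size constant. Under P1 the objective varies by about $\gamma^{H/2}$ across the sampling region. Heuristically, their rule thus corresponds to the critical exponent, at which Theorem 2 gives failure. We do not analyse the adaptive rule itself.

### 2.3 Links to the literature

The interpretation of (2) in ACFG goes back to Ermoliev, Norkin and Wets (1995). It rests on a necessary condition for minimality, so Theorem 1 limits how far it can be strengthened and does not contradict it.

Stronger guarantees with vanishing smoothing use additional structure. Hazan, Levy and Shalev-Shwartz (2016) assume local strong convexity at every smoothing scale. Yi et al. (2026) decrease variance and temperature together, and assume smoothness and strong convexity near the optimum. Jo (2026) studies branches of smoothed minimisers near a non-smooth minimum with a prescribed local profile.

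With fixed parameters, Naldi et al. (2026) prove convergence to a stationary point of $L_{\gamma,\lambda}$. Fiedler and Borghi (2026) approach a unique global minimiser by fixing $\gamma$ and taking $\lambda$ large. In their regime $\lambda\gamma$ is large, whereas here it vanishes. We know of no earlier almost-sure failure theorem for (1) on rough fields, and of no sharp cooling exponent for it.

Rough random functions have served as test problems for simulated annealing (Sorkin, 1991), for global search (Grill, Valko and Munos, 2018) and for Metropolis–Hastings algorithms (Vogrinc and Kendall, 2019). Mönch (2026) studies rough fractional Brownian motion near its maximum in one dimension; we do not use those results.

Several of our tools are borrowed. Inserting a pattern at a randomly located site is in the spirit of Kesten (1963). The selection of scales in Lemma 3 is the argument of Pliss (1972). Avoidance of unstable points from a random start is familiar from Lee et al. (2016), although here the objective changes with time and we argue through volumes. The comparison with the Moreau envelope at low temperature is the one exploited by Osher, Heaton and Wu Fung (2023).

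## 3 Example: the Brownian bridge

Take $d=1$, $a_0=1$ and $a_j=1/(2\pi|j|)$ for $j\ne0$. Then P1 holds with $H=1/2$, and $l-l(0)$ is a standard Brownian bridge, repeated periodically. Its local minimisers are dense.

Consider the exponents $\iota=0.5$ and $\kappa=0.2$ used in the experiment of ACFG. By Theorem 1, almost surely and from almost every start, neither mollification nor model-based search accumulates at any of these minimisers. Under P3 the same is true for $0\le\tau\le0.05$. For $0.05<\tau<0.2$, the iterates converge to one of them almost surely. The critical inverse temperature is of order $\gamma_n^{-1/4}$.

## 4 Conclusion and future work

On rough Gaussian objectives, a small smoothed gradient does not lead to a local minimum. For staged model-based search, local minimality is decided by comparing the temperature with the fluctuations of the objective at the sampling scale.

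Our results concern exact smoothed gradients and noiseless evaluations. For $\tau\ge\kappa H/2$ the proofs use the random stage lengths of P3, and we have not established Theorem 2 in that range for pure power laws. Monte Carlo gradients, adaptive temperatures and logarithmic corrections at the threshold are also left open.

## 5 Proofs

Let $\mu$ be the law of $l$ on $C(\mathbb T)$. Its Cameron–Martin norm is given by $\|h\|_{\mathcal H}^2=\sum_ja_j^{-2}|\hat h(j)|^2$. For smooth $h$, the functional $\langle h,\cdot\rangle_{\mathcal H}$ extends continuously to $C(\mathbb T)$, and we call the extension $W_h$. The Cameron–Martin formula (Bogachev, 1998) states that, for Borel sets $E$,
$$
\mu(E+h)=\int_E\exp\{-W_h-\|h\|_{\mathcal H}^2/2\}\,d\mu. \tag{3}
$$

Balls $B(z,r)$ are closed. Put $r_k=\sqrt d\,2^{-k}$ and $w_0=1/(4\sqrt d)$. A dyadic cube of level $k$, that is of side $2^{-k}$, with centre $z$ lies in $B(z,r_k/2)$ and contains $B(z,w_0r_k)$ in its interior.

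For $f\in C(\mathbb T)$ define the magnification
$$
f^{k,z}(y)=r_k^{-H}\{f(z+r_ky)-f(z)\}.
$$
For $g\in C_c^\infty(\mathbb R^d)$ let $g_{k,z}$ be the periodisation of $r_k^Hg((\cdot-z)/r_k)$. We measure magnified functions by
$$
\|f\|_*=\sup_{0<|y-y'|\le1}\frac{|f(y')-f(y)|}{|y'-y|^{H/2}\log(e+|y|)} .
$$
Cutting a segment into pieces of length at most one, and then differentiating the Gaussian kernel, gives
$$
\begin{aligned}
|f(y+u)-f(y)|&\le C\|f\|_*(|u|^{H/2}+|u|^{3/2})\log(e+|y|),\\
\|\nabla^2P_{s^2}f(y)\|&\le C\|f\|_*(s^{H/2-2}+s^{-1/2})\log(e+|y|).
\end{aligned}\tag{4}
$$
Uniformly in $z,z'$ and $j\le k$, we also have
$$
\|g_{k,z}\|_{\mathcal H}\le C_g,\qquad\|(g_{k,z})^{j,z'}\|_*\le C_g2^{-(k-j)H/2},\qquad\lim_{k\to\infty}\|(g_{k,z})^{k,z}-g\|_*=0. \tag{5}
$$
The first bound follows from (18) in the appendix, and the second from scaling. The limit holds because the other periodic copies of $g$ recede to infinity, where the logarithmic weight suppresses them.

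Finally, fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $B(0,1/2)$ and is positive exactly on the open unit ball.

### 5.1 The objective near a local minimiser

A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, almost surely has a unique minimiser (Kim and Pollard, 1990, Lemma 2.6). So, almost surely, every local minimiser of $l$ is the unique minimiser on some closed dyadic cube $D$ of level $k_0\ge1$. There are countably many such cubes. To prove the negative statements, it suffices to treat one of them.

Fix $D$, and let $x(f)$ be the lexicographically first minimiser of $f$ on $D$. For $k\ge k_0$ choose, by a fixed rule, nested dyadic cubes of level $k$ in $D$ that contain $x(f)$. Let $z_k(f)$ be their centres, and write $f^{[k]}=f^{k,z_k(f)}$. Set
$$
\overline{\mathrm{av}}_k\,u_k=\limsup_{K\to\infty}K^{-1}\sum_{k=k_0}^Ku_k .
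$$
The next lemma is proved in Appendix A.1.

**Lemma 1.** *There are deterministic constants $M_0$ and, for each $g\in C_c^\infty$, $C_g$ such that $\mu$-almost surely*
$$
\overline{\mathrm{av}}_k\,\|f^{[k]}\|_*^2\le M_0^2/2,\qquad\overline{\mathrm{av}}_k\,W_{g_{k,z_k(f)}}(f)^2\le C_g .
$$

#### 5.1.1 Inserting a pattern

Call $g\in C_c^\infty$ an *$M$-pattern* if $g(0)<-M$ and $g\ge0$ outside $B(0,w_0)$.

**Lemma 2.** *Let $g$ be an $M$-pattern and put $\Phi_kf=f+g_{k,z_k(f)}$. Let $E_k$ be Borel sets on which $\|f^{[k]}\|_*\le M$.*

1. *For large $k$ and $f\in E_k$, we have $z_j(\Phi_kf)=z_j(f)$ for $k_0\le j\le k$.*
2. *If $E$ is Borel and $\overline{\mathrm{av}}_k\,\mu(E\cap E_k)>0$, then $\overline{\mathrm{av}}_k\,\mu(E\cap\Phi_kE_k)>0$.*

*Proof.* Let $z=z_k(f)$. Since $f(z)\le\min_Df+Mr_k^H$, we have $\Phi_kf(z)<\min_Df$. On $D\setminus B(z,w_0r_k)$ we have $\Phi_kf\ge f$. The new minimiser is therefore interior to the same cube of level $k$, which proves part 1.

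For part 2, choose a closed set $F\subset E$ with $\mu(E\setminus F)$ small, and a large $M'$. Put
$$
E_k'=F\cap E_k\cap\{|W_{g_{k,z_k(f)}}(f)|\le M'\}.
$$
Lemma 1 and the reverse Fatou lemma give
$$
\overline{\mathrm{av}}_k\,\mu(E'_k)\ge\overline{\mathrm{av}}_k\,\mu(E\cap E_k)-\mu(E\setminus F)-C_g/M'^2>0 .
$$
By part 1, the sets $(E'_k\cap\{z_k=z\})+g_{k,z}$ are disjoint as $z$ varies. Applying (3) and (5) to each of them yields $\mu(\Phi_kE_k')\ge c\,\mu(E_k')$, with $c>0$ independent of $k$.

The set $\Phi_kE'_k$ lies within uniform distance $C_gr_k^H$ of $F$. As $F$ is closed, $\mu(\Phi_kE'_k\setminus F)\to0$, and part 2 follows. ∎

**Corollary 1.** *If $g$ is an $M_0$-pattern and $\mu(E)>0$, then*
$$
\overline{\mathrm{av}}_k\,\mu\big(E\cap\{\|f^{[k]}-g\|_*\le M_0+1\}\big)>0 .
$$
*In particular, almost surely $\|l^{[k]}-g\|_*\le M_0+1$ for infinitely many $k$.*

*Proof.* By Lemma 1, the events $E_k=\{\|f^{[k]}\|_*\le M_0\}$ almost surely occur with lower density at least $1/2$. Fatou's lemma, Lemma 2 and (5) give the first claim. For the second, take $E$ to be the event that the bound holds only finitely often. The measures in the display then tend to zero, so $\mu(E)=0$. ∎

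#### 5.1.2 Hills at many scales

For $0<w\le w_0$ define a hill $v$, and the same hill with a pit:
$$
v(y)=(100-|y|^2)\chi(y/10),\qquad g^w=v-101\chi(\cdot/w).
$$
Then $g^w(0)=-1$, $|g^w|\le101$, and $g^w(y)=100-|y|^2$ for $w\le|y|\le5$. For $A>M$, the function $Ag^w$ is an $M$-pattern.

Fix $\epsilon_0>0$; its value is chosen in Lemma 5. Call an integer $j$ a *fence* for $f$ if $j<k_0$, or if $\|f^{[j]}/A-g^{w_0}\|_*\le\epsilon_0$ for some integer $A\ge1$. The gaps between fences coarser than $k$ are measured by
$$
G_k(m)=1+k-\max\{j\le k-m:j\text{ is a fence}\},\qquad R_k=\sum_{m\ge0}2^{-m/2}G_k(m)\ge1 .
$$

**Lemma 3.** *Fix $w\in(0,w_0]$ and $\epsilon>0$. Almost surely there is an integer $A\ge1$ such that $R_k\|l^{[k]}/A-g^w\|_*\le\epsilon$ for infinitely many $k$.*

*Proof.* Suppose that the conclusion fails on an event $E$ of positive measure. Choose an integer $A_1>M_0$ with $(M_0+1)/A_1\le\epsilon_0/2$. Call $k\ge k_0$ *strong* if $\|f^{[k]}/A_1-g^{w_0}\|_*\le\epsilon_0/2$. By Corollary 1,
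$$
2p:=\overline{\mathrm{av}}_k\,\mu(E\cap\{k\text{ is strong}\})>0 .
$$

Let $S_k=\#\{\text{strong }j\le k\}-pk$, and let $E_k$ be the event that $S_k\ge S_j$ for all $0\le j<k$. The running maximum of $S$ increases only at such times, and by at most one. Hence $\sum_{k\le K}\mathbf 1_{E_k}\ge S_K$, and so $\overline{\mathrm{av}}_k\,\mu(E\cap E_k)\ge p$.

On $E_k$, each interval $(k-m,k]$ with $1\le m\le k$ contains at least $pm$ strong scales. In particular $k$ is strong, so $\|f^{[k]}\|_*\le M_1:=A_1(\|g^{w_0}\|_*+\epsilon_0)$.

Apply Lemma 2 with $g=Ag^w$ and $A>M_1$. By (5), on $\Phi_kE_k$ we have $\|f^{[k]}/A-g^w\|_*\le(M_1+1)/A$ for large $k$. Also by (5), each strong scale $j\le k-m_0$ remains a fence after the insertion, where $m_0=O(\log A)$.

Let $m'=\lceil(m+m_0+1)/p\rceil$. If $m'\le k$, there is a fence in $(k-m',k-m-m_0]$. Otherwise we use the fence $\min(0,k-m)$. In both cases $G_k(m)\le1+m'$. Thus $R_k=O(\log A)$ on $\Phi_kE_k$, uniformly in large $k$.

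For $A$ large, the required inequality therefore holds on $\Phi_kE_k$ for all large $k$. By Lemma 2 and the reverse Fatou lemma, it holds infinitely often on a subset of $E$ of positive measure. This is a contradiction. ∎

### 5.2 Proof of Theorem 1

Fix an $l$ that is $\alpha$-Hölder for all $\alpha<H$ and satisfies Lemma 3 for all rational $w$ and $\epsilon$. Then fix a schedule, and write $L_n=L_{\gamma_n,\lambda_n}$ and $\sigma_n=\gamma_n^{1/2}$. Constants may now depend on $l$, $D$ and the schedule, but not on the starting point.

Each map $T_n=\mathrm{id}-\beta_n\nabla L_n$ is real analytic. Its Jacobian determinant is at least one at a maximiser of $L_n$, and hence vanishes only on a null set. Consequently:
$$
\text{preimages of null sets under }T_n\text{ are null.} \tag{6}
$$
This holds for all parameter values, and allows us to discard finitely many iterations.

#### 5.2.1 Descent estimates

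**Lemma 4.** *Let $0<\alpha<H$, $\gamma\le1$ and $\lambda\gamma^{\alpha/2}\le1$. Then $L=L_{\gamma,\lambda}$ satisfies, uniformly on $\mathbb T$,*
$$
\gamma^{1/2}|\nabla L|+\gamma\|\nabla^2L\|\le C\gamma^{\alpha/2},\qquad|L-P_\gamma l|+\gamma\|\nabla^2L-\nabla^2P_\gamma l\|\le C\lambda\gamma^\alpha .
$$

*Proof.* Put $X=l(\theta+\gamma^{1/2}Z)-l(\theta)$, so that $|X|\le C\gamma^{\alpha/2}(1+|Z|)$. Let $Y_0=1$, $Y_1=Z$ and $Y_2=ZZ^\top-I$. For $q=1,2$ we have $\gamma^{q/2}\nabla^qP_\gamma l(\theta)=\mathbb E[XY_q]$, which settles the case $\lambda=0$. For $\lambda>0$ and $q=0,1,2$,
$$
e^{\lambda l(\theta)}\gamma^{q/2}\nabla^qP_\gamma e^{-\lambda l}(\theta)=\mathbb E[e^{-\lambda X}Y_q]=\mathbf 1_{q=0}-\lambda\mathbb E[XY_q]+O(\lambda^2\gamma^\alpha).
$$
For $q=0$ this is at least $e^{-C}$, by Jensen's inequality. Substituting into $-\lambda^{-1}\log P_\gamma e^{-\lambda l}$ and its first two derivatives proves the lemma. ∎

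Choose $\alpha<H$ and $\nu\in(0,1/2]$ such that $\kappa(1-\alpha/2)<\iota$ and $2\alpha-2\tau/\kappa\ge H+\nu$. Then $\lambda_n\sigma_n^\alpha\to0$, and $\lambda_n\sigma^{2\alpha}\le C\sigma^{H+\nu}$ for $\sigma\le\sigma_n$. By Lemma 4 there is an $n_0$ such that, for $n\ge n_0$,
$$
\beta_n\|\nabla^2L_n\|\le\tfrac12,\qquad|\theta_{n+1}-\theta_n|\le\sigma_n,\qquad L_n(\theta_{n+1})\le L_n(\theta_n)-\tfrac12\beta_n|\nabla L_n(\theta_n)|^2. \tag{7}
$$
The function $L_{\sigma^2,\lambda}$ is non-increasing in $\lambda$ and satisfies $\partial_\sigma L=\sigma(\Delta L-\lambda|\nabla L|^2)$. Lemma 4 therefore also gives
$$
L_{n+1}(\theta)-L_n(\theta)\le\int_{\sigma_{n+1}}^{\sigma_n}\big\{\sigma|\Delta P_{\sigma^2}l(\theta)|+C\sigma^{H+\nu-1}\big\}\,d\sigma. \tag{8}
$$
The integrand is $O(\sigma^{\alpha-1})$, and $L_n\ge\min l$. Hence $\sum_n\beta_n|\nabla L_n(\theta_n)|^2<\infty$. Since $\sum_n\beta_n=\infty$, part 1 follows.

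#### 5.2.2 A trajectory cannot climb back

Given $k$, $A\ge1$ and $w$, let $z=z_k(l)$ and write
$$
l^{[k]}/A=g^w+1+b,\qquad s_n=\frac{\sigma_n}{r_k},\qquad y_n=\frac{\theta_n-z}{r_k},\qquad F_n(y)=\frac{L_n(z+r_ky)-l(z)}{Ar_k^H}.
$$
Here $b(0)=0$, and we use the representative of $\theta_n$ nearest to $z$. By Lemma 4, for $n\ge n_0$,
$$
|F_n-P_{s_n^2}(g^w+1+b)|+s_n^2\|\nabla^2F_n-\nabla^2P_{s_n^2}(g^w+b)\|\le Cr_k^\nu s_n^{H+\nu}. \tag{9}
$$

**Lemma 5.** *The following holds for all sufficiently small $s_0,\epsilon_0\in(0,1]$, where smallness depends only on $d,H,\chi$. There is a $k_1$, independent of $A$, $w$ and $\theta_1$, with this property. If $k\ge k_1$, $\|b\|_*\le\epsilon_0$ and $(\theta_n)$ accumulates at $x(l)$, then $|y_n|\le3$ whenever $s_n\le s_0$.*

*Proof.* Let $\mathcal S=\{1\le|y|\le4\}$. Within distance $3/4$ of $\mathcal S$, the bounded function $g^w$ equals $100-|y|^2$. So on $\mathcal S$, uniformly in $w$ and $s\le1$, we have $P_{s^2}g^w=100-|y|^2+O(s^2)$ and $\nabla^2P_{s^2}g^w=O(1)$.

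By (4), (8) and (9), both
$$
\sup_{n:\,s_n\le s_0}\ \sup_{y\in\mathcal S}\big|F_n(y)-101+|y|^2\big|\qquad\text{and}\qquad\sum_{n:\,s_n\le s_0}\sup_{\mathcal S}(F_{n+1}-F_n)_+
$$
are at most $C_0(s_0^2+\epsilon_0)+Cr_k^\nu$, where $C_0$ depends only on $d,H,\chi$. Choose $s_0,\epsilon_0$ and then $k_1$ to make this at most one.

Suppose that $|y_n|>3$ at some time with $s_n\le s_0$. The trajectory later enters $B(0,1)$, and by (7) its steps have length at most one. So there are $n\le n_1<n_2$ with $|y_{n_1}|\ge3$, $|y_{n_2}|\le2$ and $y_{n_1},\dots,y_{n_2}\in\mathcal S$. The first bound gives $F_{n_2}(y_{n_2})-F_{n_1}(y_{n_1})\ge3$. The second bound and (7) show that this difference is at most one, a contradiction. ∎

We fix such $s_0$ and $\epsilon_0$, with $s_0$ small enough that also $\nabla^2P_{s^2}v\preceq-\frac32I$ on $B(0,3)$ for all $s\le s_0$.

#### 5.2.3 Few trajectories stay on the hill

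Let $\mathcal B\subset\mathbb T$ be the set of values of $\theta_{n_0}$ whose trajectories accumulate at $x(l)$. By (6), it remains to show that $\mathcal B$ is null.

We shall choose $s_1<s_0$, and then rational $w\le w_0$ and $\epsilon\le\epsilon_0$. Lemma 3 supplies $A$ and arbitrarily large $k$ with $R_k\|b\|_*\le\epsilon$. The constants below do not depend on $s_1,w,\epsilon,A$ or $k$. Put
$$
\rho=2(1-\iota)/\kappa\ge0,\qquad\Lambda_k=Ar_k^{H-2-\rho},
$$
and consider a trajectory starting in $\mathcal B$. Note that $\nabla^2L_n(\theta_n)=Ar_k^{H-2}\nabla^2F_n(y_n)$.

*Contraction before the hill is resolved.* For $m\ge1$, consider the times $n\ge n_0$ with $2^{m-1}s_0<s_n\le2^ms_0$. By P2 their step sizes sum to at most $Cr_k^{-\rho}$.

Let $j$ be the last fence not exceeding $k-m$, so that $\sigma_n\le s_0r_j$. Lemma 5 at scale $j$ gives $|y_n|\le C2^{k-j}$. If $j<\max(k_0,k_1)$, the same bound holds because $\mathbb T$ is bounded. Hence $\log(e+|y_n|)\le CG_k(m)$. By (4), (9) and $|g^w|\le101$,
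$$
\|\nabla^2F_n(y_n)\|\le C2^{-m/2}\{1+\|b\|_*G_k(m)\}.
$$
Summing over $m$, and using (7) and $R_k\|b\|_*\le1$, we obtain
$$
\sum_{n\ge n_0:\,s_n>s_0}\log\det DT_n(\theta_n)\ge-C\Lambda_k. \tag{10}
$$

*Expansion on the hill.* If $s_1\le s_n\le s_0$, then $|y_n|\le3$ by Lemma 5. The pit has $L^1$ norm $O(w^d)$. So (4) and (9) give
$$
\nabla^2F_n(y_n)\preceq\big\{-\tfrac32+Cw^ds_1^{-d-2}+C(\epsilon+r_k^\nu)s_1^{-2}\big\}I\preceq-I,
$$
provided that $w$ and $\epsilon$ are small in terms of $s_1$, and $k$ is large.

These times include all integers in $[C(s_0r_k)^{-2/\kappa},\,c(s_1r_k)^{-2/\kappa}]$, and they satisfy $\beta_n\ge cr_k^{-\rho}/n$. Using (7) again,
$$
\sum_{n:\,s_1\le s_n\le s_0}\log\det DT_n(\theta_n)\ge\{c\log(1/s_1)-C\}\Lambda_k. \tag{11}
$$

Choose $s_1$ so that the right-hand sides of (10) and (11) sum to at least $\Lambda_k$. By (7), the composition of the maps $T_n$ with $n\ge n_0$ and $s_n\ge s_1$ is a diffeomorphism of $\mathbb T$. Its Jacobian is at least $e^{\Lambda_k}$ on $\mathcal B$, so $\mathcal B$ has measure at most $e^{-\Lambda_k}$. Letting $k\to\infty$ completes the proof. ∎

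### 5.3 Proof of Theorem 2

The case $\tau<\kappa H/2$ follows from Theorem 1. Assume that $\tau\ge\kappa H/2$, and fix an $l$ with the almost-sure properties in Corollary 1 and Appendix A, for the countably many parameter values needed below.

In this subsection, parameters and smoothed functions are indexed by the stage. Put $t_i=\lambda_i\gamma_i$ and $\omega_i=\beta_i/t_i$. Both decrease geometrically, while $2^i\omega_i$ increases geometrically. Define
$$
\Psi_{i,\theta}(x)=l(x)+\frac{|x-\theta|^2}{2t_i},\qquad\mathcal M_i(\theta)=\min_{\mathbb R^d}\Psi_{i,\theta},\qquad\pi_{i,\theta}(dx)\propto e^{-\lambda_i\Psi_{i,\theta}(x)}dx .
$$
If $\bar x$ and $\Sigma$ are the mean and covariance of $\pi_{i,\theta}$, differentiation gives the standard identities
$$
\nabla L_i(\theta)=(\theta-\bar x)/t_i,\qquad\nabla^2L_i(\theta)=(I-\Sigma/\gamma_i)/t_i\preceq I/t_i. \tag{12}
$$
By Hölder continuity, $\Psi_{i,\theta}\le\mathcal M_i(\theta)+1/\lambda_i$ on a ball of radius $2^{-Ci}$. Since $l$ is also bounded,
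$$
2^{-Ci}\le\int e^{-\lambda_i\{\Psi_{i,\theta}(x)-\mathcal M_i(\theta)\}}dx\le C,\qquad\text{and so}\qquad|L_i-\mathcal M_i|\le Ci/\lambda_i. \tag{13}
$$

Choose $i_0$ with $\omega_i\le1/2$ for $i>i_0$. By (12), in each such stage $L_i$ is non-increasing along the polygonal path through the iterates. Each update is the gradient of a strongly convex function and induces a diffeomorphism of $\mathbb T$.

Write $p_i=\theta_{N_i}$. By (6), we may condition on $N_1,\dots,N_{i_0}$ and assume that $p_{i_0}$ is uniform on $\mathbb T$. Let $\mathbf P$ and $\mathbf E$ refer to $p_{i_0}$ and the remaining $N_i$.

#### 5.3.1 The spread at the end of a stage

**Lemma 6.** *Let $V_i=\int|x-p_i|^2\pi_{i,p_i}(dx)$. For large $i$ and all $u>0$,*
$$
\mathbf P(V_i>u)\le C\{\omega_i+(\gamma_i+t_i^2)/u\}.
$$
*If $\tau=\kappa H/2$, then also $\mathbf EV_i\le C\gamma_i$.*

*Proof.* Let $\bar x_i$ and $\Sigma_i$ be the mean and covariance of $\pi_{i,p_i}$, so that $V_i=|\bar x_i-p_i|^2+\operatorname{tr}\Sigma_i$. Prolong stage $i$ until time $2^{i+1}$. The prolonged trajectory is independent of $N_i$, and $p_i$ is a uniform choice among $2^i$ of its points.

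Along the prolonged stage, $\sum_n\beta_i|\nabla L_i|^2\le2(\max l-\min l)$. Since $2^i\beta_i\ge c_\beta$, (12) gives $\mathbf E|\bar x_i-p_i|^2\le Ct_i^2$.

An update has Jacobian
$$
\det\{(1-\omega)I+\omega\Sigma/\gamma\}\ge(1-\omega)^d(1+\omega\operatorname{tr}\Sigma/\gamma).
$$
By Jensen's inequality, the log-Jacobian of a diffeomorphism of $\mathbb T$ has non-positive mean. Apply this to all updates from time $N_{i_0}$ to the end of the prolonged stage. Since $\sum_{j\le i}2^{j+1}\omega_j\le C2^i\omega_i$, we get
$$
\mathbf E\log(1+\omega_i\operatorname{tr}\Sigma_i/\gamma_i)\le C\omega_i. \tag{14}
$$
The first claim follows from Markov's inequality and $\log(1+x)\ge\min(1,x)/2$.

Now let $\tau=\kappa H/2$, so that $\lambda_i\asymp\sigma_i^{-H}$. For $\alpha<H$ and $|x-\theta|=u\sigma_i$, (13) bounds the density of $\pi_{i,\theta}$ at $x$ by $2^{Ci}\exp(C\sigma_i^{\alpha-H}u^\alpha-u^2/2)$. For large $i$ and $u\ge\sigma_i^{-2(H-\alpha)}$, the exponent is at most $-u^2/4$. Hence $V_i\le2\gamma_i\sigma_i^{-4(H-\alpha)}$.

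Taking $\alpha$ close to $H$ gives $\omega_i\operatorname{tr}\Sigma_i/\gamma_i\le1$ for large $i$. Then (14) yields $\mathbf E\operatorname{tr}\Sigma_i\le C\gamma_i$. Finally $t_i^2\asymp\gamma_i^{2-H}\le C\gamma_i$. ∎

#### 5.3.2 The critical exponent

Let $\tau=\kappa H/2$. Increasing $\lambda$ can only decrease $L$. Jensen's inequality under $\pi_{i,p_i}$, applied to the ratio of the two Gaussian kernels, therefore gives
$$
L_{i+1}(p_i)-L_i(p_i)\le\frac{\gamma_{i+1}^{-1}-\gamma_i^{-1}}{2\lambda_i}V_i\le2^\kappa\frac{V_i}{t_i}.
$$
So the total increase of the smoothed value along the path from $p_i$ onwards is at most $\Gamma_i=2^\kappa\sum_{j\ge i}V_j/t_j$. By Lemma 6, $\mathbf E\Gamma_i\le C\sigma_i^H$.

Fix a small $s_*>0$. We shall choose a large integer $A$ and a small rational $w$ in terms of $s_*$. Apply Corollary 1 to
$$
g=A\chi(\cdot/8)-(A+M_0+1)\chi(\cdot/w)\ \ge-M_0-1 .
$$
For arbitrarily large $k$, (4) gives $l^{[k]}=g+b$ with $|b(y)|\le C(1+|y|^2)$. Here and below, $C$ does not depend on $s_*,A,w$ or $k$.

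Choose $i$ with $2^{-\kappa/2}s_*<\sigma_i/r_k\le s_*$. The event $\{\Gamma_i\le r_k^H\}$ has probability at least $1-Cs_*^H$. We show that on this event the trajectory does not accumulate at $x(l)$. Since $s_*$ is arbitrary, this will prove part 1.

Let $z=z_k(l)$. For $j\ge i$ put $s_j=\sigma_j/r_k$, $\tilde\lambda_j=\lambda_jr_k^H\asymp s_j^{-H}$ and $\tilde t_j=\tilde\lambda_js_j^2\asymp s_j^{2-H}$. Define
$$
F_j(y)=r_k^{-H}\{L_j(z+r_ky)-l(z)\}=-\tilde\lambda_j^{-1}\log P_{s_j^2}e^{-\tilde\lambda_j(g+b)}(y).
$$
We claim that
$$
F_j(y)\le C+\frac{(8-|y|)_+^2}{\tilde t_j}\quad\text{if }|y|\le9,\qquad F_j(y)\ge\min\Big\{A,\frac1{4\tilde t_j}\Big\}-C\quad\text{if }|y|=3. \tag{15}
$$
For the upper bound, restrict the integral to a nearest ball of radius $s_j$ in $\{|x|\ge8\}$, where $g=0$. Its Gaussian mass is at least $c\exp\{-(8-|y|)_+^2/s_j^2\}$.

For the lower bound, note that $g=A$ on $B(y,1)$, and that $(g+b)(x)\ge-C-C|x-y|^2$ everywhere. For small $s_*$ we have $C\tilde\lambda_j\le1/(8s_j^2)$. The integral is then at most $Ce^{C\tilde\lambda_j}\{e^{-A\tilde\lambda_j}+e^{-1/(4s_j^2)}\}$. This proves (15).

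Let $y_*=(p_i-z)/r_k$, again using the nearest representative. On our event $V_i/r_k^2\le\tilde t_i$. So the magnified version of $\pi_{i,p_i}$ gives mass at least $3/4$ to $B(y_*,2\tilde t_i^{1/2})$. If $|y_*|\le8-3\tilde t_i^{1/2}$, then $\chi(\cdot/8)$ is bounded below on this ball in terms of $s_*$. With (15), this would give
$$
C_*^{-1}\le\tfrac34e^{-\tilde\lambda_iF_i(y_*)}\le C_*(e^{-A/C_*}+w^d),
$$
where $C_*$ depends on $s_*$ but not on $A,w,k$. This is impossible for large $A$ and small $w$. Hence $|y_*|>8-3\tilde t_i^{1/2}>3$.

Suppose that the magnified path from $y_*$ reaches $B(0,1)$. At its first point in $B(0,9)$, the smoothed value is at most $C+9$ by (15). It later crosses $\{|y|=3\}$ with value at most $C+10$. For small $s_*$ and large $A$, this contradicts (15). Part 1 follows. ∎

#### 5.3.3 Above the critical exponent

Let $\tau>\kappa H/2$. This is exactly the condition that allows us to choose $\upsilon$ with
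$$
\frac{\kappa-\tau}{2-H}<\upsilon<\min\{\kappa/2,\ \kappa-\tau\}.
$$
Put $\varrho_i=2^{-\upsilon i}$ and $\eta_i=\varrho_i^2/t_i$. Then $i/\lambda_i=o(\eta_i)$, and $\eta_i\asymp\varrho_i^{H+\delta}$ for some $\delta>0$. By Lemma 6 and the Borel–Cantelli lemma, almost surely $V_i\le\varrho_i^2$ for all large $i$.

For such $i$, the measure $\pi_{i,p_i}$ gives mass at least $3/4$ to $B(p_i,2\varrho_i)$. By (13), this ball contains a point $x_i$ with
$$
l(x_i)\le\mathcal M_i(p_i)+\eta_i\le l(y)+\frac{|y-p_i|^2}{2t_i}+\eta_i\qquad\text{for all }y. \tag{16}
$$
Let $\theta$ lie on the polygonal path of stage $i+1$. Descent and (13) give
$$
\mathcal M_{i+1}(\theta)\le\mathcal M_{i+1}(p_i)+\eta_i\le l(x_i)+C\eta_i. \tag{17}
$$
Let $y$ minimise $\Psi_{i+1,\theta}$, and put $q=t_{i+1}/t_i=2^{\tau-\kappa}<1$. Combining (16) and (17),
$$
l(y)\le l(x_i)+C\eta_i,\qquad|y-\theta|\le q^{1/2}|y-p_i|+C\varrho_i .
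$$
Since $q<1$, there is a $C_1\ge1$ such that $|y-p_i|/|\theta-p_i|\in[1/C_1,C_1]$ whenever $|\theta-p_i|\ge C_1\varrho_i$.

Fix an integer $m>1+2d/\delta$, and put $K=2C_1^2$ and $R=2C_1K^m$. Suppose that the path reaches distance $K^m\varrho_i$ from $p_i$. Taking $\theta$ at distances $K\varrho_i,\dots,K^m\varrho_i$ produces points $y_1,\dots,y_m$ whose mutual distances lie in $[\varrho_i,R\varrho_i]$. By (16),
$$
\max_jl(y_j)\le\min_{B(y_1,2R\varrho_i)}l+O(\eta_i).
$$
Lemma 7 below, applied with $\delta/2$, excludes this for large $i$.

So the iterates move by $O(\varrho_i)$ during stage $i+1$. They converge to a point $\theta_\infty$ with $|p_i-\theta_\infty|\le C\varrho_i$.

By (16) at stage $i+1$ and (17), $l(x_{i+1})\le l(x_i)+C\eta_i$. Summing gives $l(\theta_\infty)\le l(x_i)+C\eta_i$. Using (16) once more, $l\ge l(\theta_\infty)-C\eta_i$ on $B(\theta_\infty,\varrho_i)$ for all large $i$. As $l$ is bounded, there is a finite $K'$ such that
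$$
l(y)\ge l(\theta_\infty)-K'|y-\theta_\infty|^{H+\delta}\qquad\text{for all }y .
$$
By Lemma 8 below, $\theta_\infty$ is a strict local minimiser. ∎

## Appendix A Technical results on the Gaussian field

### A.1 Proof of Lemma 1

We use Gaussian concentration in the following form (Bogachev, 1998). Let $N$ be an almost surely finite seminorm that is a countable supremum of continuous linear functionals, with $N(h)\le c\|h\|_{\mathcal H}$. Then $\mathbb P\{N(l)>\mathbb EN(l)+u\}\le e^{-u^2/(2c^2)}$ for $u>0$.

*One scale.* The increments of $l^{k,z}$ have variance at most $C|y-y'|^{2H}$, uniformly in $k$ and $z$. For $p\in\mathbb Z^d$, let $Y_p$ be the $H/2$-Hölder constant of $l^{k,z}$ on $p+[-2,2]^d$. Kolmogorov's criterion gives $\mathbb EY_p\le C$, and concentration gives $\mathbb P(Y_p>C+u)\le e^{-u^2/C}$. Since $\|l^{k,z}\|_*\le C\sup_pY_p/\log(e+|p|)$, a union bound yields $\mathbb E\|l^{k,z}\|_*^2\le C$.

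*Many scales.* Let $\Pi_i$ be the projection on the frequencies $j$ with $2^i\le1+|j|<2^{i+1}$. For $h\in\mathcal H$, put $c_i=\|\Pi_ih\|_{\mathcal H}$. By the Cauchy–Schwarz inequality,
$$
\|\Pi_ih\|_\infty\le Cc_i2^{-iH},\qquad\|\nabla\Pi_ih\|_\infty\le Cc_i2^{i(1-H)}.
$$
Using the gradient bound for $i\le k$, and interpolating for $i>k$,
$$
\|h^{k,z}\|_*\le C\sum_{i\le k}c_i2^{-(k-i)(1-H)}+C\sum_{i>k}c_i2^{-(i-k)H/2}.
$$
The Fourier coefficients of $g_{k,z}$ have modulus $r_k^{H+d}|\hat g(r_kj)|$, and $\hat g$ decays rapidly. Hence
$$
\|\Pi_ig_{k,z}\|_{\mathcal H}\le C_g2^{-|i-k|},\qquad|W_{g_{k,z}}(h)|\le C_g\sum_ic_i2^{-|i-k|}. \tag{18}
$$

Fix centres $z_{k_0},\dots,z_K$ of nested dyadic cubes. Let $N(f)^2$ be either $\sum_k\|f^{k,z_k}\|_*^2$ or $\sum_kW_{g_{k,z_k}}(f)^2$. Young's convolution inequality gives $N(h)\le C\|h\|_{\mathcal H}$, and the one-scale bounds give $\mathbb EN(l)^2\le CK$. The constants depend on $g$ only in the second case.

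There are at most $2^{dK}$ choices of centres. By concentration, for large $C'$, the probability that $N(l)^2>C'K$ for some choice is summable in $K$. The Borel–Cantelli lemma completes the proof. ∎

### A.2 Multiple near-ties do not occur

**Lemma 7.** *Fix $\delta>0$, $R\ge1$ and an integer $m>1+d/\delta$. Almost surely, for all small $\varrho$, there are no points $y_1,\dots,y_m$ with mutual distances in $[\varrho,R\varrho]$ such that*
$$
\max_jl(y_j)\le\min_{B(y_1,2R\varrho)}l+\varrho^{H+\delta}.
$$

*Proof.* Choose $k$ with $\varrho/8<r_k\le\varrho/4$. Such points would lie in cubes $Q_1,\dots,Q_m$ of level $k$, whose centres $z_j$ have mutual distances in $[3r_k,Cr_k]$. The minima of $l$ on these cubes would differ by at most $Cr_k^{H+\delta}$. There are $O(r_k^{-d})$ such configurations of cubes in $\mathbb T$.

Fix one. The function $\chi_{k,z_j}$ equals $r_k^H$ on $Q_j$ and vanishes on the other cubes. Orthogonal projection in $\mathcal H$ gives
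$$
l=l'+\sum_{j=2}^m\zeta_j\chi_{k,z_j},
$$
where $\zeta$ is Gaussian and independent of $l'$. The covariance of $\zeta$ is the inverse of the Gram matrix of these functions, so its density is bounded uniformly in $k$, by (5).

Given $l'$, the near-tie confines each $\zeta_j$ to an interval of length $Cr_k^\delta$. The total probability at level $k$ is thus $O(r_k^{\delta(m-1)-d})$, which is summable. ∎

### A.3 Approximate local minimisers are exact

Here $|x-y|$ denotes distance in $\mathbb T$.

**Lemma 8.** *Almost surely, every point $x$ that satisfies*
$$
l(y)\ge l(x)-K|y-x|^{H+\delta}\qquad\text{for all }y\in\mathbb T, \tag{19}
$$
*for some $K,\delta>0$, is a strict local minimiser of $l$.*

*Proof.* It suffices to fix an integer $K$ and a rational $\delta\in(0,1-H)$. Put $\tilde\chi=\chi(\cdot/6)$. Let $\Omega_M$ be the event that $|W_{\chi_{j,z}}|+|W_{\tilde\chi_{j,z}}|\le M\sqrt j$ for all $j\ge1$ and all centres $z$ of level $j$. By (5) and a union bound, $\mu(\Omega_M)\to1$ as $M\to\infty$. Fix $M\ge1$.

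For a cube $Q$ of large level $k$ and centre $z$, let $E_Q$ be the set of $f\in\Omega_M$ with the following property. Some $x\in Q$ satisfies (19) for $f$, and some $y$ with $8r_k\le|y-x|\le16r_k$ satisfies $f(y)\le f(x)$. We show that $\sum_k\sum_Q\mu(E_Q)<\infty$, which proves the lemma by the Borel–Cantelli lemma.

Let $z_j$ be the centres of the dyadic cubes containing $Q$, and fix $j_0\ge1$ with $r_{j_0}<1/2$. Define
$$
h_Q=K_1\sum_{j=j_0}^kr_j^\delta\chi_{j,z_j}.
$$
Every term is maximal on $Q$. Moreover $\|h_Q\|_{\mathcal H}\le C$, $|\nabla h_Q|\le Cr_k^{H+\delta-1}$, and $|W_{h_Q}|\le CM$ on $\Omega_M$.

Let $x\in Q$ and $|x'-x|\ge2r_k$. The first $j\ge j_0$ with $2r_j\le|x'-x|$ satisfies $r_j\ge c|x'-x|$ and $\chi_{j,z_j}(x')=0$. For a suitable constant $K_1$ it follows that
$$
h_Q(x)-h_Q(x')\ge2K|x'-x|^{H+\delta}.
$$

Now let $f\in E_Q$ and $f_0=f-h_Q$. By (19), all global minimisers of $f_0$ lie in $B(z,3r_k)$, and $\min f_0\ge f_0(x)-Cr_k^{H+\delta}$. The gradient bound gives $f_0(y)\le f_0(x)+Cr_k^{H+\delta}$. Hence, for a constant $C_2$,
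$$
\operatorname{gap}(f_0):=\min_{|x'-z|\ge6r_k}f_0(x')-\min f_0\ \in[0,C_2r_k^{H+\delta}).
$$
For $u\ge0$, subtracting $uC_2r_k^\delta\tilde\chi_{k,z}$ keeps the minimisers in $B(z,3r_k)$ and increases the gap by exactly $uC_2r_k^{H+\delta}$. So the translates
$$
E_Q-h_Q-uC_2r_k^\delta\tilde\chi_{k,z},\qquad u=0,1,\dots,\lfloor r_k^{-\delta}\rfloor,
$$
are disjoint for each $Q$. A given function belongs to such translates for at most $C$ cubes of level $k$, because its minimisers lie in $B(z,3r_k)$.

By (3), each translate has measure at least $e^{-CM\sqrt k}\mu(E_Q)$. Therefore
$$
\sum_Q\mu(E_Q)\le Cr_k^\delta e^{CM\sqrt k},
$$
which is summable in $k$. ∎
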